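# Quantile Inverse Optimization: Minimizing the Number of Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile inverse optimization seeks all cost vectors of a linear program whose optimal face passes near a prescribed fraction of $K$ observed decisions. For $n$ variables and $m$ constraints, Shahmoradi and Lee described this set by a mixed-integer program with $m+K$ binary variables. We give an exact polynomial-size formulation with at most $\log_2\Phi+5\log_2 n+5$ binary variables, where $\Phi$ is the maximum number of faces of an $n$-dimensional polytope with $m$ facets. This count is independent of $K$. It is optimal up to an additive $O(\log n)$ among mixed-integer convex formulations of any size. When each observation has its own constraints, we reduce the count from $(m+1)K$ to $(1+o(1))\min\{n,K\}\log_2(K\Phi)$. This bound is optimal, including its leading constant, as $n$ and $m/n$ grow.

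## 1. Introduction

Inverse linear programming (LP) infers a cost vector from observed decisions. A few erroneous observations can change the inferred vector considerably. To limit their influence, Shahmoradi and Lee (2022) introduced quantile inverse optimization (QIO), which accepts a cost vector if a specified fraction of the observations lie near its optimal face.

Their main theorem characterizes all accepted vectors through a mixed-integer program (MIP). The program has one binary variable for each constraint and one for each observation, so its combinatorial part grows with the dataset. We determine how many integer variables such a characterization needs.

### 1.1. Relevant Literature

The closest result is Theorem 1 of Shahmoradi and Lee (2022), which uses $m+K$ binary variables. Their extension to observation-dependent constraint matrices uses $(m+1)K$. For related models that minimize a sum of errors, Gupta and Zhang (2022) use $m$ complementarity binaries per experiment, and Ahmadi et al. (2026) use $m$ in total for a fixed feasible region. Neither model has a quantile constraint. Buchheim and Duer (2025) study the complexity of inverse feasibility with target sets. We know of no earlier lower bound on the number of integer variables for QIO.

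Several of our modeling tools are established. Homogenized copies of a set come from disjunctive programming (Balas 1985, Ceria and Soares 1999), and Ahmed et al. (2017) use scenario-wise copies for chance constraints. Logarithmic encodings of disjunctions are studied by Vielma and Nemhauser (2011). The simulation of circuits by linear inequalities is due to Valiant (1982). Our lower bounds use the parity argument of Lubin et al. (2022).

Our encoding builds on proofs of the upper bound theorem of McMullen (1970). Locating a vertex from half of its facets is the idea of Seidel (1995), and our sampling estimate is closely related to Clarkson (1993). The lists in Lemma 3 are a form of separating collection (Fomin et al. 2016). Section 4 uses the standard description of a cell of a hyperplane arrangement by a vertex. Its lower-bound construction adapts ideas from deformed products (Amenta and Ziegler 1999) and the sawtooth approximation of the square (Yarotsky 2017).

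### 1.2. Contributions and Organization of the Paper

We prove three results.

1. The $K$ binary variables that select observations can be made continuous, for any norm, without increasing the order of the formulation size (Proposition 1).
2. The remaining $m$ binary variables can be replaced by $\log_2\Phi+O(\log n)$ at polynomial cost in size. This is optimal up to the additive term (Theorem 1).
3. For observation-dependent constraints, the dependence on $K$ falls from linear to logarithmic, with an asymptotically matching lower bound (Theorem 2).

Section 2 reviews QIO. Section 3 develops the formulation, Section 4 treats varying constraints, and Section 5 concludes. The appendix contains the proofs.

All logarithms have base 2. We write $[m]=\{1,\ldots,m\}$, $a'$ for a transpose, $e$ for the all-ones vector, and $\chi^I$ for the indicator vector of $I$. The cone generated by the rows of $A$ indexed by $I$ is $\operatorname{cone}(A_I)$.

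## 2. Preliminaries

### 2.1. Forward Linear Program

Let $\mathcal X=\{x\in\mathbb R^n:Ax\ge b\}$ be bounded and full-dimensional, with $m>n\ge2$ inequalities. Degeneracy and redundant inequalities are allowed. Let $\mathcal X^*(c)$ be the set of minimizers of $c'x$ over $\mathcal X$, and let $\mathcal X_I$ be the face on which the rows in $I$ are tight.

If $c=A'y$ with $y\ge0$, then
$$c'x=b'y+y'(Ax-b).\tag{1}$$
Hence $\mathcal X_I\subseteq\mathcal X^*(c)$ whenever $c\in\operatorname{cone}(A_I)$. Equality holds if $I$ is the support of $y$ and $\mathcal X_I\ne\emptyset$.

### 2.2. Previous MIP Reformulation

Fix observations $\hat x^1,\ldots,\hat x^K$, a norm index $\ell\in[1,\infty]$, a tolerance $\tau\ge0$, and $\theta\in(0,1]$. Put $q=\lceil\theta K\rceil$ and $\mathcal B_k=\{x:\|x-\hat x^k\|_\ell\le\tau\}$. The inverse-feasible vectors of QIO are the normalized members of the generally nonconvex cone
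$$\mathcal C=\{c:\mathcal X^*(c)\cap\mathcal B_k\ne\emptyset\text{ for at least }q\text{ indices }k\}.$$

Shahmoradi and Lee (2022, Theorem 1) show that a normalized $c$ is inverse-feasible exactly when $c\in\operatorname{cone}(A_I)$ for some nonempty $I$ such that $v=\chi^I$ extends to a solution of
$$
\begin{gathered}
0\le Ax^k-b\le M(e-v),\qquad \|x^k-\hat x^k\|_\ell\le\tau+M(1-u_k)\qquad(k\in[K]),\\
e'u\ge q,\qquad u\in\{0,1\}^K.
\end{gathered}\tag{2}
$$
Here and below, $M$ is a sufficiently large constant depending on the instance. The cost vector can be included explicitly through
$$c=A'y,\qquad 0\le y\le Mv,\qquad -e\le c\le e.\tag{3}$$

The integrality of $u$ in (2) cannot simply be dropped.

**Example 1.** Take the square $[0,2.5]^2$ and the observations $(2,2.3)$, $(2.2,2.3)$, $(2.2,2)$, $(2,2)$ used by Shahmoradi and Lee. Let $\ell=\infty$, $\tau=0.4$ and $\theta=0.5$. Only the second ball contains $(2.5,2.5)$, so $(-1,-1)\notin\mathcal C$. Yet the relaxation of (2) accepts the two constraints at this vertex, with $u=(0.9,1,0.9,0.9)$ and any $M\ge2.5$.

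### 2.3. Measuring Formulations

A *formulation with $\nu$ integer variables* is a convex set $Q$ such that
$$\mathcal C\cap[-1,1]^n=\{c:(c,w,z)\in Q\text{ for some real vector }w\text{ and }z\in\mathbb Z^\nu\}.$$
The box loses no information because $\mathcal C$ is a cone. Thus (2)–(3) is a formulation with $m+K$ binary variables.

Our bounds involve
$$\Phi=\Phi(n,m)=\sum_{j=0}^n2^{n-j}\binom{m-n-1+\bar\jmath}{\bar\jmath},\qquad \bar\jmath=\min\{j,n-j\}.\tag{4}$$
This is the number of nonempty faces, including the polytope itself, of the polar of the cyclic $n$-polytope with $m$ vertices. No $n$-polytope with $m$ facets has more (McMullen 1970; Ziegler 1995, Chapter 8).

For $m\ge2n$, the term $j=\lfloor n/2\rfloor$ and the estimate $\Phi\le2^{n+1}\binom m{\lfloor n/2\rfloor}$ give
$$\lfloor n/2\rfloor\log(m/n)\le\log\Phi\le(n/2)\log(m/n)+3n.\tag{5}$$

## 3. Models

### 3.1. Continuous Selection of Observations: Removing the Dependence on $K$

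Call $I$ *admissible* if $\mathcal X_I$ meets at least $q$ of the balls. We replace (2) by
$$
\begin{gathered}
0\le Aw^k-u_kb\le M(e-v),\qquad \|w^k-u_k\hat x^k\|_\ell\le\tau u_k\qquad(k\in[K]),\\
e'u\ge q,\qquad 0\le u\le e.
\end{gathered}\tag{6}
$$

**Proposition 1.** *For $v=\chi^I$, system (6) is solvable if and only if $I$ is admissible. Consequently, (3) and (6), with $v$ binary, form a formulation with $m$ binary variables.*

In (6), even a small positive $u_k$ certifies that the selected face meets $\mathcal B_k$. For the vertex in Example 1, the system forces $u_1=u_3=u_4=0$.

### 3.2. Encoding the Active Constraints: Reducing the Dependence on $m$

We next generate $v$ from a short code. To remove degeneracy, put
$$\tilde b_i=b_i-\varepsilon^i,\qquad g=(1,\varepsilon,\ldots,\varepsilon^{n-1})',\qquad \tilde{\mathcal X}=\{x:Ax\ge\tilde b\}.$$
The perturbation is used only to generate index sets. System (6) retains the original $b$.

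A *feasible basis* is a set $T$ of $n$ independent rows with $x(T)=A_T^{-1}\tilde b_T\in\tilde{\mathcal X}$. Let $\pi(T)$ be the solution of $A'\pi=g$ supported on $T$, and let $D(T)$ index its negative entries. Let $\Delta$ be the family of all subsets of feasible bases.

**Lemma 1.** *For all sufficiently small $\varepsilon>0$:*

*(a) The rows tight at any point of $\tilde{\mathcal X}$ are independent, and $g$ is not spanned by fewer than $n$ rows.*

*(b) For every $c$ there is $I\in\Delta$ with $c\in\operatorname{cone}(A_I)$ and $\mathcal X_I=\mathcal X^*(c)$.*

*(c) For every $I\in\Delta$ there is a feasible basis $T$ with $D(T)\subseteq I\subseteq T$.*

Fix such an $\varepsilon$. We say that $(\sigma,R)$ *locates* $T$ if either

- $\sigma=0$ and $D(T)\subseteq R\subseteq T$, or
- $\sigma=1$ and $T\setminus D(T)\subseteq R\subseteq T$.

Given $\sigma$ and $r=\chi^R$, the following system recovers both $T$ and $D(T)$ using only continuous variables:
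$$
\begin{aligned}
&s=Ax-\tilde b, &&0\le s\le M(e-r),\\
&A'(\alpha-\beta)=g, &&\tilde b'(\alpha-\beta)=g'x,\\
&0\le\alpha\le M(r+(1-\sigma)e), &&0\le\beta\le M(r+\sigma e),\\
&e-Ms\le t\le M(\alpha+\beta), &&0\le\gamma\le t\le e,\\
&-M(e-t)\le A\xi-\gamma\le M(e-t),\quad &&g'\xi\ge e'\alpha.
\end{aligned}\tag{7}
$$

**Lemma 2.** *For binary $(\sigma,r)$, every solution of (7) has $t=\chi^T$ and $\gamma=\chi^{T\setminus D(T)}$ for some feasible basis $T$. If $(\sigma,R)$ locates a feasible basis, then (7) is solvable and every solution returns that basis.*

It remains to find a short list of sets $R$ that locates every feasible basis. Entries must be computable from their positions, since the list itself may be exponentially long.

**Lemma 3.** *For each $0\le j\le n/2$ there is a list $\mathcal R_j$ of subsets of $[m]$ with these properties:*

*(a) Whenever $J\subseteq T\subseteq[m]$, $|J|=j$ and $|T|=n$, some entry $R$ satisfies $J\subseteq R\subseteq T$.*

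*(b) A Boolean circuit of size polynomial in $m$ computes each entry from its position.*

*(c) The length is at most $16n^5\binom{m-n-1+j}{j}$. If $m\ge n^2$, the factor $16n^5$ can be replaced by $2$.*

### 3.3. The Formulation and Its Optimality

A *codeword* consists of an integer $j\in\{0,\ldots,n\}$, a position in $\mathcal R_{\bar\jmath}$, and a string of $n-j$ bits. There are
$$W=\sum_{j=0}^n2^{n-j}|\mathcal R_{\bar\jmath}|$$
codewords. Number them lexicographically by a binary vector $z$ of length $\lceil\log W\rceil$, assigning unused numbers to the first codeword. The formulation has four parts.

1. A circuit reads $z$ and outputs the indicator $r$ of the listed set. It sets $\sigma=0$ if $j\le n/2$ and $\sigma=1$ otherwise.
2. System (7) determines $t$ and $\gamma$.
3. A second circuit forms $v$. It selects every index in the support of $t-\gamma$. It also selects the $i$th smallest index in the support of $\gamma$ whenever the $i$th bit of the string exists and equals one.
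4. Constraints (3) and (6) determine $c$.

We represent a NOT gate by $o=1-p$. We represent an AND gate by $0\le o\le p_1$, $o\le p_2$ and $o\ge p_1+p_2-1$. Binary inputs force the correct binary outputs, so only $z$ is declared integer.

**Theorem 1.** *Let $m>n\ge2$ and $\ell\in[1,\infty]$.*

*(i) For every QIO instance, the construction above is an exact formulation with at most*
$$\log\Phi+5\log n+5$$
*binary variables, and at most $\lceil\log\Phi\rceil+1$ if $m\ge n^2$. It has $K$ norm constraints and $O(mK)+\operatorname{poly}(m)$ linear constraints and continuous variables.*

*(ii) There is an instance for which every formulation, regardless of size, has at least*
$$\log\Phi-\log(n+1)$$
*integer variables. If $1<\ell<\infty$, the instance can be chosen with $K=m$.*

The lists depend only on $n$ and $m$. They are explicit for $m\ge n^2$. Otherwise, a randomized polynomial-time procedure produces suitable circuits with probability at least $1-2^{-m}$.

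Taking all $j$-subsets as $\mathcal R_j$ gives a deterministic construction for every $m$, with at most $\lceil\log\Phi+\frac n2\log\frac m{m-n}\rceil$ binary variables. The table gives the binary counts for two instance sizes considered by Shahmoradi and Lee.

| $(n,m,K)$ | Formulation (2) | Proposition 1 | Deterministic code |
|---|---|---|---|
| $(15,100,200)$ | 300 | 100 | 43 |
| $(50,300,500)$ | 800 | 300 | 146 |

## 4. Extension to Observation-Dependent Constraints

Suppose now that observation $k$ has its own full-dimensional polytope $\mathcal X^k=\{x:A^kx\ge b^k\}$ with $m$ inequalities. Let $\mathcal C$ consist of the vectors $c$ whose optimal face in $\mathcal X^k$ meets $\mathcal B_k$ for at least $q$ indices $k$.

Encoding each optimal face separately takes a number of bits linear in $K$. However, all these faces come from the same cost vector, and $n$ suitably chosen edge directions suffice to recover them.

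**Theorem 2.** *Let $K\ge1$ and $\ell\in[1,\infty]$.*

*(i) Every instance with rational $(A^k,b^k)$ has a formulation with at most*
$$\min\{n,K\}\bigl(\log(K\Phi)+5\log n+8\bigr)$$
*binary variables. It has $K$ norm constraints, and its numbers of linear constraints and continuous variables are polynomial in the encoding length of the constraint data. If only the right-hand sides vary, $n\lceil\log(3\binom m{n-1})\rceil$ binary variables also suffice.*

*(ii) Let $n\ge3$, $m\ge4n$ and $h=\min\{n-1,K\}$. There is a rational instance with $\theta=1$ for which every formulation has at least*
$$h\left(\log\left\lfloor\frac Kh\right\rfloor+\left\lfloor\frac{n-1}2\right\rfloor\log\frac m{2n}-1\right)$$
*integer variables.*

Since $h\ge(1-1/n)\min\{n,K\}$ and $\log\lfloor K/h\rfloor\ge\log K-\log(2n)$, estimate (5) gives the following.

**Corollary 1.** *As $n\to\infty$ and $m/n\to\infty$, the worst-case minimum number of integer variables over rational instances is*
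$$(1+o(1))\min\{n,K\}\log(K\Phi),$$
*uniformly in $K$. Polynomial-size formulations attain this bound.*

For $K=1$, the instance in Theorem 2(ii) has fixed constraints. Repeating its observation leaves $\mathcal C$ unchanged for every $\theta$. In the same limit, Theorem 1(i) is therefore optimal to first order for every choice of $K$, $\theta$ and $\ell$.

## 5. Conclusion

For fixed constraints, the number of integer variables needed for QIO is governed by the face count of the forward polytope, and is bounded independently of the sample size. With varying constraint matrices, logarithmic dependence on the sample size is necessary and sufficient. These results concern exactness and formulation size. We have not tested solver performance, and the circuits and large constants in Theorem 1 may weaken the continuous relaxation. Proposition 1 needs no circuits and can directly replace (2).

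## Appendix. Proofs

Each construction imposes finitely many lower bounds on $M$, so a valid choice exists. For rational data, Cramer's rule allows both $M$ and the $\varepsilon$ of Lemma 1 to have polynomial encoding length. We use the standard facts that LP is solvable in polynomial time and that polynomial-time computations have polynomial-size Boolean circuits.

**Proof of Proposition 1.** Suppose (6) holds. If $u_k>0$, then $w^k/u_k\in\mathcal X_I\cap\mathcal B_k$. Since $u\le e$ and $e'u\ge q$, at least $q$ entries of $u$ are positive. Hence $I$ is admissible.

Conversely, let $I$ be admissible. Set $u_k=1$ and choose $w^k\in\mathcal X_I\cap\mathcal B_k$ when this intersection is nonempty. Otherwise set $u_k=0$ and $w^k=0$. This solves (6) when $M$ bounds all slacks on $\mathcal X$.

By (1), every $c$ satisfying (3) and (6) with binary $v$ belongs to $\mathcal C$. Given $c\in\mathcal C\cap[-1,1]^n$, choose a basic optimal dual solution $y$. Its support is admissible by (1). Its entries are bounded uniformly in $c$, because there are finitely many bases. Thus $c$ satisfies the formulation. ∎

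**Proof of Lemma 1.** (a) For each minimal dependent set of rows, fix a nonzero dependence $\lambda$, so that $A'\lambda=0$. If those rows are simultaneously tight, then $\lambda'\tilde b=0$. But $\lambda'\tilde b$ is a nonzero polynomial in $\varepsilon$, and so is nonzero for small $\varepsilon>0$. Similarly, for each set of fewer than $n$ rows, fix a nonzero vector orthogonal to them. Its inner product with $g$ is a nonzero polynomial in $\varepsilon$.

(b) By continuity and the finiteness of the set of bases, every feasible basis $T$ satisfies $A_T^{-1}b_T\in\mathcal X$ when $\varepsilon$ is small. The polyhedron $\tilde{\mathcal X}$ is nonempty and bounded. Let $T$ be the tight set of a vertex minimizing $c$ over it. Then $c=A'y$ for some $y\ge0$ with support $I\subseteq T$. Since $A_T^{-1}b_T\in\mathcal X_I$, identity (1) gives $\mathcal X_I=\mathcal X^*(c)$.

(c) Minimize $g'x$ over the nonempty face of $\tilde{\mathcal X}$ on which $I$ is tight. Let $T\supseteq I$ be the tight set of an optimal vertex. The optimality conditions express $g$ through the rows in $T$, with nonnegative coefficients outside $I$. This expression is unique, so $D(T)\subseteq I$. ∎

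**Proof of Lemma 2.** The first two lines of (7) give $(\alpha-\beta)'s=0$, and $s$ vanishes on $R$. Outside $R$, the vector $\beta$ vanishes if $\sigma=0$, and $\alpha$ vanishes if $\sigma=1$. Therefore $s_i>0$ implies $\alpha_i=\beta_i=0$, and hence $t_i=0$. On the other hand, $s_i=0$ implies $t_i=1$.

Thus $t$ indicates the tight set $T$ of $x$, and $g$ is spanned by these rows. By Lemma 1(a), $T$ is a feasible basis and $\pi=\alpha-\beta=\pi(T)$ has no zero entry on $T$. The last line of (7) gives
$$g'\xi=\sum_{i\in T}\pi_i\gamma_i\le\sum_{i\in T}\max\{\pi_i,0\}\le e'\alpha\le g'\xi.$$
Equality throughout, together with $0\le\gamma\le t$, forces $\gamma=\chi^{T\setminus D(T)}$.

Now suppose $(\sigma,R)$ locates a feasible basis $T$. Take $x=x(T)$, let $\alpha,\beta$ be the positive and negative parts of $\pi(T)$, and set
$$t=\chi^T,\qquad\gamma=\chi^{T\setminus D(T)},\qquad\xi=A_T^{-1}\gamma_T.$$
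This solves (7) provided $M$ bounds the absolute entries of $s$, $\pi(T)$ and $A\xi$, and the reciprocals of the nonzero absolute entries of $s$ and $\pi(T)$.

For uniqueness, let $F$ be the face of $\tilde{\mathcal X}$ on which $R$ is tight. Take $\bar x\in F$ with slack $\bar s$. Any solution of (7) satisfies
$$(1-2\sigma)g'(\bar x-x)=(1-2\sigma)(\alpha-\beta)'\bar s\ge0,$$
so its $x$ minimizes $(1-2\sigma)g$ over $F$. Moreover, $x(T)\in F$ and
$$(1-2\sigma)g'(\bar x-x(T))=\sum_{i\in T\setminus R}|\pi_i(T)|\,\bar s_i.$$
This sum is positive unless $\bar x=x(T)$. Hence $x=x(T)$. ∎

**Proof of Lemma 3.** Put $d=m-n$. The lexicographic list of all $j$-subsets satisfies (a) and (b), and
$$\binom mj\le\frac{m^j}{j!}\le\left(\frac md\right)^j\binom{d-1+j}{j}.$$
If $m\ge n^2$, then $(d/m)^j\ge1-jn/m\ge1/2$. This settles that case, as well as the case $j=0$.

Assume now that $m<n^2$ and $j\ge1$. Set
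$$p_*=\frac j{d+j},\qquad L=\lceil\log(2m)\rceil,\qquad p=2^{-L}\lfloor2^Lp_*\rfloor,\qquad\rho=p^j(1-p)^d.$$
Then $p_*(1-\frac1{2j})\le p\le p_*$, so $\rho\ge\frac12p_*^j(1-p_*)^d$. The binomial distribution with parameters $d+j$ and $p_*$ has mode $j$ and at most $m$ possible values. Its mass at $j$ is therefore at least $1/m$, which gives
$$\frac1\rho\le2m\binom{d+j}j\le2mn\binom{d-1+j}j.\tag{8}$$

Read a string of $mL$ bits as $m$ integers in $[0,2^L)$, and let $R$ index those smaller than $p2^L$. For a uniform string and fixed $J\subseteq T$, the event $J\subseteq R\subseteq T$ has probability $\rho$.

Let $w=\lceil\log(1/\rho)\rceil$, and choose a uniformly random affine map $\mathbb F_2^w\to\mathbb F_2^{mL}$. Its values are uniform and pairwise independent. The number $Z$ of inputs giving $J\subseteq R\subseteq T$ has mean $\mu=2^w\rho\ge1$ and second moment at most $\mu+\mu^2$. By Cauchy–Schwarz,
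$$\Pr(Z>0)\ge\frac{\mu^2}{\mu+\mu^2}\ge\frac12.$$

Choose $4m$ such maps independently, and list all the resulting sets. There are at most $3^m$ pairs $(J,T)$, counting all values of $j$. Thus (a) fails for some $j$ with probability at most $3^m2^{-4m}<2^{-m}$.

A position in the list specifies a map and an input. Evaluating that map and performing the comparisons takes a circuit of size polynomial in $m$. By (8), the length is at most
$$4m\,2^w\le16m^2n\binom{d-1+j}j\le16n^5\binom{d-1+j}j.\qquad∎$$

Both lower bounds use the following consequence of the parity argument of Lubin et al. (2022).

**Lemma 4.** *Let $c^1,\ldots,c^N\in\mathcal C$. Suppose that, whenever $i<j$, we have $c^i+\delta c^j\notin\mathcal C$ for all sufficiently small $\delta>0$. Then every formulation has at least $\log N$ integer variables.*

**Proof.** For small $\delta$, the points $\delta^ic^i$ lie in $\mathcal C\cap[-1,1]^n$. The midpoint of the $i$th and $j$th points is a positive multiple of $c^i+\delta^{j-i}c^j$, so it lies outside $\mathcal C$. Lift each point to a solution of the formulation. If $N>2^\nu$, two lifts have integer parts congruent modulo 2. Their midpoint is then also a solution, a contradiction. ∎

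**Proof of Theorem 1.** (i) Binary $z$ forces $(\sigma,r)$ to be binary. Lemma 2 then forces $(t,\gamma)$ to be binary, and the second circuit forces $v$ to be binary. By Proposition 1, every represented $c$ belongs to $\mathcal C$.

We next show that every $I\in\Delta$ is produced by some codeword. Choose $T$ as in Lemma 1(c), and put $j=|D(T)|$. Let $J=D(T)$ if $j\le n/2$, and $J=T\setminus D(T)$ otherwise. Lemma 3 supplies $R\in\mathcal R_{\bar\jmath}$ with $J\subseteq R\subseteq T$, so $(\sigma,R)$ locates $T$. Use the $n-j$ bits to mark $I\setminus D(T)$ within $T\setminus D(T)$. By Lemma 2, this codeword produces $v=\chi^I$.

Given $c\in\mathcal C\cap[-1,1]^n$, the set $I$ from Lemma 1(b) is admissible and consists of independent rows. Hence (3) and (6) are solvable for $v=\chi^I$. This proves exactness.

By (4) and Lemma 3, $W\le16n^5\Phi$, and $W\le2\Phi$ when $m\ge n^2$. These inequalities give the binary counts. Systems (3), (6) and (7) have $O(mK)$ variables and constraints, and both circuits have size polynomial in $m$.

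(ii) Let $a^1,\ldots,a^m$ be the vertices of a cyclic $n$-polytope. Any $n+1$ of them are affinely independent. Translate the polytope so that the origin is interior and lies on no hyperplane through $n$ vertices. Then any $n$ of the $a^i$ are linearly independent. The polytope
$$\mathcal X=\{x:(a^i)'x\ge-1,\ i\in[m]\}$$
is simple and has $\Phi$ nonempty faces. It has at least as many edges as vertices. Hence, for some $1\le d\le n-1$, it has at least $\Phi/(n+1)$ faces of codimension $d$.

We choose the data so that a face meets at least $q$ balls exactly when its codimension is at most $d$.

For arbitrary $\ell$, place one observation in the relative interior of each face of codimension $d$. Take $\theta=1/K$, and let $\tau>0$ be smaller than every positive distance between an observation and a face. A face then meets a ball exactly when it contains a face of codimension $d$, as required.

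For $1<\ell<\infty$, we can instead use $K=m$ and $\theta=(m-d)/m$. Let $\delta_0>0$ be smaller than every positive slack at a vertex. Place $\mathcal B_i$ inside the halfspace $(a^i)'x\ge-1+\delta_0$, touching its boundary at a fixed point. Because the norm is smooth, this ball contains any given interior point of the halfspace once $\tau$ is large. For large $\tau$, it therefore misses facet $i$ and contains every vertex off that facet. A face of codimension $d'$ lies in exactly $d'$ facets, so it meets exactly $m-d'$ balls, as required.

For each face $\mathcal X_I$ of codimension $d$, choose a strictly positive combination $c^I$ of its $d$ tight rows. Choose it outside the row span of $A_J$ for every other such face $\mathcal X_J$. This is possible because any $d+1$ rows are independent, so these spans are distinct.

We have $\mathcal X^*(c^I)=\mathcal X_I$, so $c^I\in\mathcal C$. For $J\ne I$, the objective $c^J$ is not constant on $\mathcal X_I$. For small $\delta>0$, the optimal face of $c^I+\delta c^J$ consists of the minimizers of $c^J$ on $\mathcal X_I$, and so has codimension greater than $d$. Lemma 4 completes the proof. ∎

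**Proof of Theorem 2(i).** For each $k$, impose (3) and the $k$th block of (6) with $A^k,b^k,v^k,y^k$. Retain a common $c$ and the constraints on $u$. When all $v^k=\chi^{I_k}$ are binary, the proof of Proposition 1 shows that every represented $c$ lies in $\mathcal C$.

Conversely, $c\in\mathcal C\cap[-1,1]^n$ is represented provided that, for every $k$,
$$c\in\operatorname{cone}(A^k_{I_k})\quad\text{and}\quad\mathcal X^k_{I_k}\text{ is the optimal face of }c.\tag{9}$$
Carathéodory's theorem supplies uniformly bounded multipliers. It remains to generate sets satisfying (9).

If $K\le n$, use a separate code from Section 3.3 for each $k$ and apply Lemma 1(b). This gives the stated count. Suppose now that $K>n$.

*Encoding an edge direction.* Let $E$ be an edge of $\mathcal X^k$. The vectors with optimal face $E$ form an $(n-1)$-dimensional set, so one of them is not spanned by fewer than $n-1$ rows of $A^k$. Applying Lemma 1(b) to it gives $n-1$ independent rows that define $E$. Some codeword $z$ for $\mathcal X^k$ produces these rows.

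Evaluating the circuits and solving (7) recovers them from $(k,z)$ in polynomial time. It therefore also recovers the direction of $E$, normalized to have first nonzero entry one. Let $\mathcal E$ be the set of all these directions, over all $k$. It spans $\mathbb R^n$.

*Encoding all optimal faces.* Given $c$, consider the polyhedron of vectors $\bar c$ satisfying, for each $d\in\mathcal E$,
$$d'\bar c\ge1\ \text{ if }d'c>0,\qquad d'\bar c=0\ \text{ if }d'c=0,\qquad d'\bar c\le-1\ \text{ if }d'c<0.$$
It contains a large multiple of $c$, and it contains no line. It therefore has a vertex $\bar c$, determined by $n$ independent equations of the form $d'\bar c=\omega$ with $\omega\in\{-1,0,1\}$.

A vertex of a polytope is optimal exactly when no incident edge improves the objective. Since $c$ and $\bar c$ have the same signs on $\mathcal E$, they have the same optimal face in every $\mathcal X^k$.

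Use as binary variables the $n$ triples $(k,z,\omega)$ describing these equations. A polynomial-time algorithm computes $\bar c$. It then finds, by LP, the set $I_k$ of all rows tight on the optimal face of $\bar c$ in $\mathcal X^k$. These sets satisfy (9), by complementary slackness. On invalid inputs, let the algorithm return empty sets. Represent its circuit by linear inequalities. The number of binary inputs is
$$n\bigl(\lceil\log W\rceil+\lceil\log(3K)\rceil\bigr)\le n\bigl(\log(K\Phi)+5\log n+8\bigr).$$

If all $A^k$ coincide, an $(n-1)$-subset of rows specifies an edge direction without reference to $k$. The same construction, which is valid for any $K$, gives the last assertion. ∎

**Proof of Theorem 2(ii).** Let $B$ be the largest even integer not exceeding $m/n$, so that $B\ge4$ and $B\ge m/(2n)$. Put
$$L=\lfloor(n-1)/2\rfloor,\qquad G=B^L,\qquad\kappa=\lfloor K/h\rfloor,\qquad\psi(\zeta)=\zeta^2-\zeta.$$

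*Step 1: a three-dimensional building block.* Define
$$P=\operatorname{conv}\{(i/B,\ \psi(i/B),\ i\bmod2):i=0,\ldots,B\}.$$
This polytope is three-dimensional and has at most $B+1$ vertices. By Euler's formula it has at most $2B-2$ facets.

Every $(\zeta,y,\zeta^+)\in P$ equals $(\mathbb EH/B,\ \mathbb E\psi(H/B),\ \Pr(H\text{ odd}))$ for a random integer $H\in\{0,\ldots,B\}$. If $\tilde H$ is an independent copy, then
$$B^2(y-\psi(\zeta))=\tfrac12\mathbb E(H-\tilde H)^2\ge\tfrac12\Pr(H-\tilde H\text{ odd})=-\psi(\zeta^+).\tag{10}$$
Equality holds exactly when $H$ is supported on at most two consecutive integers. Its distribution is then determined by its mean. Thus, for each $\zeta\in[0,1]$, exactly one point of $P$ attains equality, and it has $\zeta^+=\operatorname{dist}(B\zeta,2\mathbb Z)$.

*Step 2: a polytope with alternating optimal vertices.* Let $Y\subset\mathbb R^n$ have coordinates $\zeta_0,y_1,\zeta_1,\ldots,y_L,\zeta_L$, subject to
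$$(\zeta_{j-1},y_j,\zeta_j)\in P\qquad(j\in[L]).$$
If $n$ is even, add a coordinate $\omega\in[0,1]$. Otherwise read $\omega$ as zero.

This description has at most $L(2B-2)+2\le m$ inequalities, and we pad it with redundant ones. A symmetric distribution of $H$ with full support and $\Pr(H\text{ odd})=1/2$ gives an interior point of $P$ of the form $(1/2,y,1/2)$. Hence $Y$ is full-dimensional.

Define the linear function
$$f=\zeta_0+\omega+\sum_{j=1}^LB^{-2(j-1)}y_j.$$
Summing (10) with these weights gives
$$f\ge\zeta_0^2+\omega+G^{-2}\zeta_L(1-\zeta_L)\ge\zeta_0^2.$$
Equality in every instance of (10) implies $\zeta_j=\operatorname{dist}(B^j\zeta_0,2\mathbb Z)$ for all $j$. Consequently, for each $i\in\{0,\ldots,G\}$, exactly one point $p^i\in Y$ has $\zeta_0=i/G$ and $f=\zeta_0^2$. At this point $\zeta_L=i\bmod2$.

For any integer $i$, write $\langle i\rangle=\min\{G,\max\{0,i\}\}$. The function $\zeta_0^2-2(i/G)\zeta_0$ is uniquely minimized on $[0,1]$ at $\langle i\rangle/G$. Therefore
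$$p^{\langle i\rangle}\text{ is the unique minimizer of }f-2(i/G)\zeta_0\text{ over }Y.\tag{11}$$

*Step 3: the instance.* Choose independent vectors $\lambda^0,\ldots,\lambda^{n-1}$ and vectors $d^0,\ldots,d^{n-1}$ such that
$$\|x+\rho d^j\|_\ell-\rho\longrightarrow(\lambda^j)'x\qquad(\rho\to\infty)\tag{12}$$
uniformly on bounded sets. For $\ell>1$, take $d^j=\lambda^j$ to be the coordinate vectors. For $\ell=1$, take independent $\lambda^j\in\{-1,1\}^n$ and $d^j=\lambda^j/n$.

For $l\in[h]$ and $\mu\in\{0,\ldots,\kappa-1\}$, let $\mathcal X^{l,\mu}$ be the image of $Y$ under the following linear map. Set
$$(\lambda^0)'x=f+2\mu\zeta_0,\qquad(\lambda^l)'x=-2\zeta_0.$$
Set the other $n-2$ values $(\lambda^j)'x$ equal to $\epsilon$ times the $n-2$ coordinates of $Y$ other than $\zeta_0$ and $y_1$, in any fixed order. The map is invertible for $\epsilon>0$, because $y_1$ has coefficient one in $f$.

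For $\eta\in[0,\kappa]^h$, put $c(\eta)=\lambda^0+\sum_{l=1}^h\eta_l\lambda^l$. On $\mathcal X^{l,\mu}$,
$$c(\eta)'x=f-2(\eta_l-\mu)\zeta_0+O(\epsilon),$$
uniformly in $\eta$. Each minimizer in (11) is strictly better than every other vertex. We can therefore fix a small rational $\epsilon>0$ with the following property: whenever $G\eta_l$ is an integer $i$, the unique optimum in $\mathcal X^{l,\mu}$ is the image of $p^{\langle i-\mu G\rangle}$, whatever the other entries of $\eta$.

For each $\mathcal X^{l,\mu}$, let $j$ be the index with $(\lambda^j)'x=\epsilon\zeta_L$, and take the observation $-\rho d^j$. Set $\tau=\rho+\epsilon/2$ and $\theta=1$. By (12), for a large rational $\rho$ the ball contains the points of this polytope with $\zeta_L=0$ and excludes those with $\zeta_L=1$. Repeat polytope–observation pairs to obtain exactly $K$.

*Step 4: counting.* If every $G\eta_l$ is an even integer, all the optimal vertices have $\zeta_L=0$, so $c(\eta)\in\mathcal C$. If some $G\eta_l$ is an odd integer $i$, the observation indexed by $(l,\lfloor i/G\rfloor)$ is not fitted, so $c(\eta)\notin\mathcal C$.

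The cone $\mathcal C$ is closed, being a finite union of intersections of closed normal cones. Hence
$$S=\{\eta\in[0,\kappa]^h:c(\eta)\in\mathcal C\}$$
is compact. The hyperplanes on which some $G\eta_l$ is odd divide $[0,\kappa]^h$ into $N=(\kappa G/2+1)^h$ boxes. The set $S$ meets every box and none of these hyperplanes.

Choose the lexicographically largest point of $S$ in each box, and order these points increasingly as $\eta^1,\ldots,\eta^N$. For $i<j$ and small $\delta>0$, the point $(\eta^i+\delta\eta^j)/(1+\delta)$ lies in the same box as $\eta^i$ and is lexicographically larger. It is therefore outside $S$, so $c(\eta^i)+\delta c(\eta^j)\notin\mathcal C$. Lemma 4 gives
$$\nu\ge\log N\ge h(\log\kappa+L\log B-1),$$
which implies the stated bound. ∎
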